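# REPAIR LENGTH GOVERNS THE WORST-CASE DEPTH OF FIXED-SUPPORT SINKHORN LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many iterations does a sparse Sinkhorn layer need? We consider bounded scores, initialization at the potentials that balance zero scores, and $\ell_1$ error in the plan. The worst-case depth is governed by the square of a score-free quantity, the *repair length* of the support. On a regular support, this is the number of edge changes per missing edge needed to make a matching perfect, after discounting a small fraction of edges. Our upper and lower bounds agree up to polynomial losses in the accuracy, the score bound, and the logarithm of the degree. The lower bound uses scores logarithmic in the degree and inverse accuracy. For regular supports of bounded degree we obtain an exact dichotomy: depth is independent of context length if and only if almost-perfect matchings are uniformly close to perfect ones. Otherwise, every nonzero score range defeats every fixed depth. For a support of conductance $\Phi$, at fixed accuracy and score bound, the forward pass needs $O(\Phi^{-2})$ steps and truncated backpropagation at the balanced plan needs $e^{O(1/\Phi)}$ cycles. Both orders are attained. A long tridiagonal band with one register per $\Gamma$ tokens has an equal-score mixing certificate of order $\Gamma$, forward depth $\Theta(\Gamma^2)$, and gradient depth $e^{\Theta(\Gamma)}$.

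## 1 INTRODUCTION

A sparse Sinkhorn layer is usually given a fixed budget: some normalizations in the forward pass, followed by a few differentiated cycles. The budget does not grow with the context. Whether this is justified depends on the support.

Anonymous (2027) studies supports through the Markov kernel obtained by differentiating a cycle. That work characterizes mixing for *arbitrary* scores by a condition on faces of the transportation polytope. Every doubly stochastic layer with at least two tokens fails the condition, because permutations are vertices. It also gives depth rules for expanders, bands, and registers at *equal* scores. Passing to nonzero scores requires a separate assumption on the realized plan. The intermediate regime, in which scores are bounded and otherwise unknown, is left open.

Marginal error does not settle this question, since it decays at a dimension-free rate on every support. Consider a long cycle, and use one of its two perfect matchings on the first half and the other on the second half. The result almost satisfies the marginals, yet it is far from every doubly stochastic matrix on the cycle. Sinkhorn scaling started near such a matrix barely moves. We prove that, at bounded degree, almost-feasible plans that cannot be repaired are the only obstruction to fixed depth.

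**Contribution and scope.** Theorem 1 bounds forward depth above and below by the squared repair length, for every strictly feasible support–marginal pair. Theorem 2 gives the dichotomy for families of bounded degree. Theorem 3 bounds forward and gradient depth by conductance, with no hypothesis on degree or plan distortion. Theorem 4 shows that both conductance bounds are sharp on the register support of Anonymous (2027). All statements concern worst-case bounded scores. For truncated gradients we give a sufficient condition and a matching example, but no characterization.

**Positioning.** Entropy-decrement bounds on marginal error are standard (Altschuler et al., 2017; Chakrabarty & Khanna, 2021). Wang (2026) gives faster instance-dependent rates for matrices with zeros. Bounds that control the plan or dual gap typically use positivity (Franklin & Lorenz, 1989) or the range of the potentials (Dvurechensky et al., 2018). He (2026a) proves logarithmic iteration bounds for dense matrices. Kwok et al. (2021) treat matrices with a spectral gap whose initial imbalance is small compared with $1/\log n$, a hypothesis that scores of constant size can violate. See also He (2026b) for a recent spectral treatment. Pauwels & Vaiter (2023) prove convergence of derivatives for a fixed instance, and Forde (2026) studies a differentiated tail after a stopped solve. To our knowledge, no earlier result characterizes the supports on which the plan converges at a dimension-free rate.

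Several ingredients are classical. Repair length relaxes the error-bound constant of Hoffman (1952). On the complete support, repair is the rounding step of Altschuler et al. (2017). Short augmenting paths in expanding graphs appear in Motwani (1994) and Lyons & Nazarov (2011). We use truncated test functions in the manner of Stampacchia (1965), and Lemma 3 is an approximate form of $L^1$ contraction for order-preserving maps (Crandall & Tartar, 1980).

## 2 Fixed-Support Calculus and Three Estimates

Let $\Omega\subseteq[m]\times[n]$, and let $a,b$ be positive probability vectors. Regard rows and columns as the vertices of a bipartite graph, with vertex measure $\mu=(a,b)$ of total mass two. For $X\in\mathbb R^\Omega$, write
$$X(v)=\sum_{e\ni v}X_e,\qquad |X|=\sum_eX_e,\qquad \operatorname{res}(X)=\sum_v|X(v)-\mu(v)|.$$
The transportation polytope is $\mathcal P=\{X\ge0:\operatorname{res}(X)=0\}$. Distances to it are measured in $\ell_1$.

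Fix a *reference plan* $Q\in\mathcal P$ that is positive on $\Omega$, for example the zero-score plan. Given scores with $\|s\|_\infty\le B$, let $P_0$ be the row normalization of $Q\odot e^s$. Let $P_t$ be the result of $t$ further alternating half-steps, and let $P^\star$ be the limit. For a regular support with uniform marginals we take $Q$ constant, which gives the usual zero-potential initialization.

The *forward depth* $K(B,\epsilon)$ is the least integer $K\ge1$ such that
$$\|P_t-P^\star\|_1\le\epsilon\qquad\text{for all }t\ge K\text{ and all }\|s\|_\infty\le B.$$

**Potentials.** For a vertex function $f$, put $(\nabla f)_{ij}=f(i)-f(j)$, $\|f\|_\mu=\sum_v\mu(v)|f(v)|$, and $P^f=P_0\odot e^{\nabla f}$. Let $\varsigma$ equal $1$ on rows and $-1$ on columns. Then
$$\langle X-Q,\nabla f\rangle=\sum_v\varsigma(v)f(v)\big(X(v)-\mu(v)\big),\qquad |\langle X-Q,\nabla f\rangle|\le\|f\|_\infty\operatorname{res}(X).\tag{1}$$
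The ratio $\rho_t(v)=P_t(v)/\mu(v)$ equals one on one side of the graph. We have $P_t=P^{f_t}$, where $f_0=0$ and $f_{t+1}=f_t-\varsigma\log\rho_t$.

We use $\mathrm{KL}(X\|Y)=\sum_e(X_e\log(X_e/Y_e)-X_e+Y_e)$ and write $\operatorname{clip}_R$ for truncation to $[-R,R]$. Standard scaling theory (Idel, 2016) shows that $P^\star$ exists, has the form $P^f$, and minimizes $\mathrm{KL}(\cdot\|P_0)$ on $\mathcal P$. The next facts are also standard.

**Lemma 1 (Entropy decrement).** *Let $\chi_t=\rho_t-1-\log\rho_t$ and $D_t=\sum_v\mu(v)\chi_t(v)$. Then*
$$\sum_tD_t\le2B,\qquad \langle Q,\nabla f_t\rangle\ge0,\qquad \operatorname{res}(P_t)\le2\sqrt{B/(t+1)}.$$
*Both $\mathrm{KL}(Q\|P_t)$ and $\mathrm{KL}(Q\|P^\star)$ are at most $2B$, and $\|\log\rho_t\|_\infty$ is nonincreasing.*

*Proof.* Each $P_t$ has mass one, so
$$0\le D_t=\langle Q,\nabla(f_{t+1}-f_t)\rangle=\mathrm{KL}(Q\|P_t)-\mathrm{KL}(Q\|P_{t+1}).$$
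Since $|\log(P_0/Q)|\le2B$, telescoping gives the entropy claims and $\langle Q,\nabla f_t\rangle\ge0$. The residual is nonincreasing because $\operatorname{res}(P_{t+1})\le\|P_{t+1}-P_t\|_1=\operatorname{res}(P_t)$. Pinsker's inequality gives $\operatorname{res}(P_t)^2\le2D_t$, and the residual bound follows. Finally, each value of $\rho_{t+1}$ is either one or an average of values of $1/\rho_t$. □

The first estimate converts marginal error into plan error.

**Lemma 2 (Clipping).** *Let $X=Y\odot e^{\nabla x}$ be positive, and suppose $\delta=\operatorname{res}(X)+\operatorname{res}(Y)\le1$. Then*
$$\|X-Y\|_1\le4(\delta\|x\|_\mu)^{1/3}+\delta.$$

*Proof.* By (1), $\langle X-Y,\nabla\operatorname{clip}_Rx\rangle\le R\delta$. Every summand is nonnegative, because clipping is monotone. If both endpoints of $e$ have $|x|\le R$, its summand is
$$(X_e-Y_e)\log(X_e/Y_e)\ge\frac{2(X_e-Y_e)^2}{X_e+Y_e}.$$
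Since $|X|+|Y|\le3$, Cauchy–Schwarz shows that these edges contribute at most $\sqrt{2R\delta}$ to $\|X-Y\|_1$. The other edges have $(X+Y)$-mass at most $2\mu(|x|>R)+\delta\le2\|x\|_\mu/R+\delta$. Take $R=\|x\|_\mu^{2/3}\delta^{-1/3}$, passing to a limit in degenerate cases. □

The second estimate keeps the iterates near any approximately balancing potential. This potential may be much smaller than the exact one.

**Lemma 3 (Approximate $L^1$ contraction).** *For every vertex function $g$,*
$$\|f_t-g\|_\mu\le\|g\|_\mu+t\operatorname{res}(P^g)+8B+1.$$

*Proof.* Define $\Psi$ by $\Psi(0)=0$ and $\Psi'=\operatorname{clip}_1$, so that $|x|-\frac12\le\Psi(x)\le|x|$. For real $x,u$,
$$\Psi(x\pm u)-\Psi(x)\mp\Psi'(x)u\le\min\{u^2/2,\,2|u|\}\le\frac{3u^2}{2+|u|}\le3(e^u-1-u).$$
Put $x_t=f_t-g$ and $y=\Psi'(x_t)$. Apply the inequality with $u=\log\rho_t$, substitute $\log\rho_t=\rho_t-1-\chi_t$ in the linear term, and use (1):
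$$\sum_v\mu(v)\big[\Psi(x_{t+1}(v))-\Psi(x_t(v))\big]\le-\langle P_t-Q,\nabla y\rangle+4D_t.$$
Because $P_t=P^g\odot e^{\nabla x_t}$, monotonicity gives $\langle P_t-P^g,\nabla y\rangle\ge0$. The right side is therefore at most $\operatorname{res}(P^g)+4D_t$. Sum over the steps and apply Lemma 1. □

The third estimate turns an almost-feasible plan into a slow instance.

**Lemma 4 (Stalling).** *Let $e^{-B}Q\le X\le e^BQ$, with $\sum_{e\ni v}|X_e-Q_e|\le2\mu(v)$ at every vertex. Suppose $\operatorname{dist}(X,\mathcal P)\ge\gamma>0$ and $\operatorname{res}(X)\le\delta$. Then there are scores with $\|s\|_\infty\le B$ such that*
$$\operatorname{dist}(P_t,\mathcal P)\ge\gamma/4\qquad\text{whenever}\qquad t+1\le\Big(\frac{\gamma^2}{40\delta}\Big)^2.$$

*Proof.* Put $\ell=\gamma/\delta$. As $\gamma\le2$, the claim is vacuous unless $\ell\ge20$.

We first spread out the residual. Regard $X-Q$ as a flow, directed from row to column where positive and oppositely where negative. Decompose it into directed cycles and simple directed paths, the paths having total weight $\operatorname{res}(X)/2$. On a path with $k$ edges, multiply the flow on the $j$th edge by
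$$\min\{1,\ j/\ell,\ (k+1-j)/\ell\}.$$
Adding the modified flow to $Q$ gives $X'$, which lies entrywise between $X$ and $Q$. A path loses at most $\ell$ times its weight in $\ell_1$. At each of its vertices it creates an imbalance of at most $1/\ell$ times its weight. Hence
$$\|X'-X\|_1\le\gamma/2,\qquad |X'(v)-\mu(v)|\le2\mu(v)/\ell.$$

Take $s=\log(X'/Q)$. Then $\|P_0-X'\|_1\le2/\ell$, $\operatorname{res}(P_0)\le4/\ell$, and $\|\log\rho_0\|_\infty\le8/\ell$. Lemma 1 gives $\|f_t\|_\infty\le8t/\ell$ and
$$\mathrm{KL}(P_0\|P_t)=-\langle P_0,\nabla f_t\rangle\le-\langle P_0-Q,\nabla f_t\rangle\le32t/\ell^2.$$
By Pinsker's inequality, $\|P_t-X'\|_1\le10\sqrt{t+1}/\ell$, which is at most $\gamma/4$ in the stated range. □

## 3 When Topology Forces Length-Independent Depth

A *subplan* is a matrix $X\ge0$ on $\Omega$ with $X(v)\le\mu(v)$ for all $v$. For $\alpha\in(0,1)$, the *repair length* $L(\alpha)$ is the least $L\ge1$ such that
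$$\operatorname{dist}(X,\mathcal P)\le\alpha+L\,(1-|X|)\qquad\text{for every subplan }X.\tag{2}$$
It is finite by compactness and depends only on the support and marginals. The *effective degree* is
$$d=\max_{(i,j)\in\Omega}\frac{\min(a_i,b_j)}{Q_{ij}}.$$
Every subplan satisfies $X\le dQ$.

**The matching interpretation.** On a regular $n\times n$ support with uniform marginals, $d$ is the usual degree. By convexity, it suffices to check (2) on matchings. The distance from a matching is affine on $\mathcal P$, so it is minimized at a perfect matching. Thus $L(\alpha)$ is the least $L\ge1$ such that every matching with $n-k$ edges differs from some perfect matching in at most $\alpha n+Lk$ edges. Complete supports and their disjoint unions have $L=1$.

**Theorem 1 (Two-sided repair bound).** *Let $B>0$, $\alpha\in(0,1)$, and $\Lambda=1+2B+\log(d/\alpha)$.*

1. *For all scores with $\|s\|_\infty\le B$,*
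$$\|P_t-P^\star\|_1\le15(\alpha\Lambda^2)^{1/6}\qquad\text{whenever}\qquad t\ge\frac{36\Lambda}{\alpha}L(\alpha)^2.$$
2. *If $B\ge\log\max\{d,4/\alpha\}$, there are scores with $\|s\|_\infty\le B$ such that*
$$\operatorname{dist}(P_t,\mathcal P)\ge\frac\alpha8\qquad\text{whenever}\qquad t+1\le\frac{\alpha^4}{640^2}L(\alpha)^2.$$

*Proof.* Write $L=L(\alpha)$. For part 1 we may assume $\alpha\Lambda^2\le1$. Put $\theta=\alpha\Lambda$ and $\mathcal H(X)=\mathrm{KL}(X\|P_0)$.

*Repair costs little entropy.* Let $X\ge0$. Scaling down overfull rows and then overfull columns removes mass at most $\operatorname{res}(X)$. It leaves a subplan whose missing mass is at most $\frac32\operatorname{res}(X)$. Hence some $P\in\mathcal P$ satisfies
$$\|P-X\|_1\le\alpha+3L\operatorname{res}(X).$$
Let $\varphi(z)=z\log z-z+1$. For $0\le p\le de^{2B}$ and $x\ge0$,
$$\varphi(p)-\varphi(x)\le\alpha+(\Lambda-1)|p-x|.$$
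For $x\le p$, this follows from $\varphi'\le\log(de^{2B})$ on $[x,p]$. For $x>p$, use $-\log z\le\log(1/\alpha)+(\log(\alpha/z))_+$, where the last term has integral $\alpha$. Since $P\le de^{2B}P_0$, we obtain
$$\mathcal H(P^\star)\le\mathcal H(P)\le\mathcal H(X)+\theta+3\Lambda L\operatorname{res}(X).\tag{3}$$

*A bounded potential is nearly optimal.* Set $R=\sqrt{\theta t}\ge6\Lambda L$, and let $g$ minimize $\mathrm{KL}(P^\star\|P^g)$ subject to $\|g\|_\infty\le R$. The partial derivative in $g(v)$ is $\varsigma(v)(P^g(v)-\mu(v))$. Wherever it is nonzero, $g(v)$ has the opposite sign and modulus $R$. Therefore
$$\begin{aligned}\mathrm{KL}(P^\star\|P^g)&=\mathcal H(P^\star)-\mathcal H(P^g)+\langle P^g-Q,\nabla g\rangle\\&=\mathcal H(P^\star)-\mathcal H(P^g)-R\operatorname{res}(P^g).\end{aligned}$$
Applying (3) to $P^g$ gives
$$\mathrm{KL}(P^\star\|P^g)+\tfrac R2\operatorname{res}(P^g)\le\theta.$$
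Relative entropy dominates $\|\sqrt{P^\star}-\sqrt{P^g}\|_2^2$, so $\|P^\star-P^g\|_1\le\sqrt\theta(2+\sqrt\theta)\le3\sqrt\theta$.

*The iterate is close to this scaling.* We have $\|g\|_\mu\le2R$, $t\operatorname{res}(P^g)\le2R$, and $8B+1\le R$. Lemma 3 gives $\|f_t-g\|_\mu\le5R$. By Lemma 1,
$$\delta:=\operatorname{res}(P_t)+\operatorname{res}(P^g)\le4\sqrt{\Lambda/t}\le\sqrt\alpha.$$
Thus $\delta\|f_t-g\|_\mu\le20\sqrt{\alpha\Lambda^2}$, and Lemma 2 yields
$$\|P_t-P^\star\|_1\le11(\alpha\Lambda^2)^{1/6}+\sqrt\alpha+3\sqrt\theta\le15(\alpha\Lambda^2)^{1/6}.$$

Part 2 is vacuous if $L=1$. Otherwise some subplan $X$ attains equality in (2). Its distance from $\mathcal P$ lies in $[\alpha,2]$, so $\operatorname{res}(X)=2(1-|X|)\le4/L$. The subplan $(1-\alpha/4)X+(\alpha/4)Q$ lies between $(\alpha/4)Q$ and $dQ$ and has distance at least $\alpha/2$ from $\mathcal P$. Apply Lemma 4 to it with $\gamma=\alpha/2$ and $\delta=4/L$. □

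The lower bound requires a sufficiently large score range. For the question of whether depth is bounded at all, this requirement can be removed.

**Theorem 2 (Fixed-depth dichotomy).** *For a family of reference plans with uniformly bounded effective degree, the following are equivalent.*

1. *For every $\alpha$, the repair length $L(\alpha)$ is bounded over the family.*
2. *For all $B,\epsilon>0$, the depth $K(B,\epsilon)$ is bounded over the family.*
3. *For some $B>0$ and all $\epsilon>0$, the depth $K(B,\epsilon)$ is bounded over the family.*

*If they fail, then for every $B>0$ there is $\epsilon_B>0$ with the following property. For every $t$, some member of the family and some scores bounded by $B$ give $\operatorname{dist}(P_t,\mathcal P)\ge\epsilon_B$.*

*Proof.* Since $\alpha\Lambda^2\to0$ as $\alpha\to0$, Theorem 1 shows that condition 1 implies condition 2, which implies condition 3. Appendix A shows that failure of condition 1 gives the last assertion, and hence failure of condition 3. □

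For regular supports, condition 1 says that every matching with $n-o(n)$ edges is within $o(n)$ edge changes of a perfect matching.

**Stopping rules and unrolled gradients.** When the conditions fail, arbitrarily small marginal error is compatible with constant distance from every feasible plan. The usual stopping rule then gives no uniform guarantee. The lower bounds also pass to fully unrolled Jacobians. Indeed, $P_t=P^\star=Q$ at $s=0$, so integration along rays gives
$$\sup_{\|s\|_\infty\le B}\|D_sP_t-D_sP^\star\|_{\infty\to1}\ge B^{-1}\sup_{\|s\|_\infty\le B}\|P_t-P^\star\|_1.$$

## 4 Conductance Certificates for Plans and Gradient Tails

Let $P=P^\star$. In $L^2(P)$, let $E_r$ and $E_c$ be conditional expectation given the row and the column, and let $\Pi$ be the orthogonal projection onto the functions $\nabla f$. In logarithmic coordinates, the two normalizations linearize to $I-E_r$ and $I-E_c$.

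Stop the gradient at the balanced potentials and differentiate $k$ further cycles. For an output cotangent $g\in\mathbb R^\Omega$, the resulting score gradient is
$$P\odot T^kg,\qquad T=(I-E_r)(I-E_c).$$
The exact gradient is $P\odot(g-\Pi g)$. Their $\ell_1$ distance is
$$\|T^kg-(g-\Pi g)\|_{L^1(P)}=\|T^k\Pi g\|_{L^1(P)}.\tag{4}$$
The *tail depth* $K^{\rm tail}(B,\epsilon)$ is the least $k_0\ge1$ such that (4) is at most $\epsilon$ for all $k\ge k_0$, $\|s\|_\infty\le B$, and $\|g\|_\infty\le1$.

For a vertex set $U$ with edge boundary $\partial U$, the conductance of the reference plan is
$$\Phi=\min_{0<\mu(U)\le1}\frac{Q(\partial U)}{\mu(U)}.$$

**Theorem 3 (Conductance bounds).** *There is an absolute constant $C$ such that, whenever $\Phi>0$, $B>0$, and $0<\epsilon\le1$,*
$$K(B,\epsilon)\le\frac{C(1+B)^3}{\epsilon^6\,\Phi^2},\qquad K^{\rm tail}(B,\epsilon)\le(2/\epsilon)^{C(1+B)/\Phi}.$$

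*Proof.* For $Y\in\{P_t,P^\star\}$, Lemma 1 and $\log z\le z/e$ give
$$\mathbb E_Q|\log(Y/Q)|=\mathrm{KL}(Q\|Y)+2\,\mathbb E_Q(\log(Y/Q))_+\le2B+1.$$
Write $P_t=P^\star\odot e^{\nabla x}$, where $x$ has $\mu$-median zero. Integrating the conductance inequality over the level sets of $x$ gives
$$\Phi\|x\|_\mu\le\mathbb E_Q|\nabla x|\le4B+2.$$
Lemma 2 with $\delta\le2\sqrt{B/t}$ proves the forward bound. The tail bound is proved in Appendix B. □

**Equal-score certificates transfer.** Let $M_0=\operatorname{diag}(b)^{-1}Q^\top\operatorname{diag}(a)^{-1}Q$, with second eigenvalue $\lambda_2$ and Dobrushin coefficient $\tau(M_0)\ge\lambda_2$. The bipartite walk has spectral gap $1-\sqrt{\lambda_2}$, which is at most $2\Phi$ by the easy direction of Cheeger's inequality (Levin & Peres, 2017). Hence
$$\Phi\ge\tfrac14(1-\lambda_2)\ge\tfrac14\big(1-\tau(M_0)\big).\tag{5}$$
Every expander family therefore has length-independent forward and tail depth for each fixed score range and accuracy.

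## 5 Support Design Consequences

**Relative-position masks of fixed degree need growing depth.** A circulant support joins row $i$ to the columns $i+o$, where $o$ ranges over a set $O\subseteq\mathbb Z_n$. This includes circular sliding and dilated windows.

**Corollary 1 (Circulant supports).** *Fix $d\ge2$ and $B>0$. There are $c,\epsilon_0>0$ such that every connected circulant support of degree $d$ with uniform marginals has $K(B,\epsilon_0)\ge c\,n^{2/(d-1)}$. For a sliding window of width $d$ and any fixed $\epsilon\le\epsilon_0$, the depth is $\Theta(n^2)$.*

*Proof.* Shift the columns so that $0\in O$. By the pigeonhole principle on the $(d-1)$-dimensional torus, some $k\not\equiv0$ satisfies
$$\eta:=\max_{o\in O}|e^{2\pi\mathrm iko/n}-1|\le C\,n^{-1/(d-1)}.$$
Connectivity gives $\eta>0$. Let $o$ attain the maximum. On both rows and columns put $f(i)=\eta^{-1}\cos(2\pi ki/n+\omega)$, so that $|\nabla f|\le1$. The sequence $\sigma_i=f(i)-f(i+o)$ is a sinusoid of amplitude one. Choose $\omega$ so that its mean square is at least $1/2$.

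Let $\theta=1-e^{-B}$. Obtain $X$ from $Q$ by multiplying entry $(i,i+o)$ by $1+\theta\sigma_i$ and entry $(i,i)$ by $1-\theta\sigma_i$. Rows remain exact, and $|\sigma_{j-o}-\sigma_j|\le\eta$ gives $\operatorname{res}(X)\le\eta$. For every $P\in\mathcal P$,
$$\|X-P\|_1\ge\langle X-Q,\nabla f\rangle\ge\theta/(2d).$$
Lemma 4 gives depth $\Omega(\eta^{-2})$. For a sliding window, $k=1$ gives $\eta=O(1/n)$, and the upper bound follows from Theorem 3 with $\Phi\ge1/(nd)$. □

**Registers have three different time scales.** We use the register support of Anonymous (2027) over a tridiagonal circular band. There are $n$ tokens, and token row $i$ is joined to columns $i-1,i,i+1$. There are also $r$ register rows and $r$ register columns, each joined to every vertex on the other side. Marginals are uniform on $N=n+r$ states, and $Q$ is the zero-score plan. Put $\Gamma=n/r$.

**Theorem 4 (Register separation).** *For every $B>0$ there are $\epsilon_0,\Gamma_0>0$ with the following property. Fix $\epsilon\le\epsilon_0$. If $\Gamma\ge\Gamma_0$ and $n$ is sufficiently large in terms of $B$ and $\Gamma$, then*
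$$\tau(M_0)\le1-\frac1{2\Gamma},\qquad K(B,\epsilon)=\Theta(\Gamma^2),\qquad K^{\rm tail}(B,\epsilon)=e^{\Theta(\Gamma)}.$$
*The implied constants depend only on $B$ and $\epsilon$.*

The first bound is the known equal-score certificate. With (5) and Theorem 3, it gives both upper bounds. Appendix C proves the lower bounds. In the forward pass, registers can repair only $O(1/\Gamma)$ of the mass, so errors of wavelength comparable to $\Gamma$ must diffuse along the band. For the tail, scores on half of the sequence capture almost all register mass, and the other half retains only exponentially weak register connections.

## 6 Computational Scope, Limitations, and Conclusion

**Certificate cost.** The distance from a given subplan to $\mathcal P$ is a minimum-cost flow problem, so a witness for large repair length can be checked in polynomial time. One eigenvalue gives the sufficient certificate (5). We do not give an efficient algorithm for computing $L(\alpha)$ itself.

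**Limitations.** The powers of $\alpha$ and $\epsilon$ are not optimized. The lower bounds use adversarial scores and need not describe trained ones. On irregular supports, initialization from the reference plan is part of the hypothesis. Tail depth is measured at an exactly balanced plan, and characterizing the families on which it is bounded remains open.

**Conclusion.** At bounded degree, a fixed number of Sinkhorn steps approximates the plan for all bounded scores exactly when almost-feasible plans can be repaired. Expansion suffices for both plans and truncated gradients. An equal-score certificate can, however, understate forward depth quadratically and tail depth exponentially.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No experiments are reported. The proofs omitted from the main text appear in Appendices A–C.

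## A Small Scores Detect Failure of Repair

We complete the proof of Theorem 2. Let $d$ bound the effective degrees, and suppose $L(\alpha)$ is unbounded for some $\alpha$. As in the proof of Theorem 1, there is a sequence of members and subplans $X$ with
$$\operatorname{dist}(X,\mathcal P)\ge\alpha,\qquad\operatorname{res}(X)\to0.$$
We suppress the sequence index. Fix $B>0$ and put $\theta=(1-e^{-B})/d$.

**A separating potential.** By duality for the $\ell_1$ distance, some $g$ with $\|g\|_\infty\le1$ satisfies
$$\langle g,X\rangle\ge\alpha+\max_{P\in\mathcal P}\langle g,P\rangle.$$
Linear programming duality gives $h=\nabla f\ge g$ with $\mathbb E_Qh=\max_{P\in\mathcal P}\langle g,P\rangle\le1$. Since $h\ge-1$, we have $\mathbb E_Q|h|\le3$. For every $M\ge1$ we also have $g\le\operatorname{clip}_Mh\le h$, and so
$$\langle\operatorname{clip}_Mh,\ X-Q\rangle\ge\alpha.\tag{A.1}$$

Pass to a subsequence on which $\mathbb E_Q\min(|h|,\ell)$ converges for every integer $\ell$. The limits are nondecreasing in $\ell$ and at most three. We can therefore fix an integer $M\ge1$ such that, for every integer $\ell\ge M$, all sufficiently late members satisfy
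$$\mathbb E_Q\big[\min(|h|,\ell)-\min(|h|,M)\big]\le\frac{\theta\alpha}{4d},\qquad\operatorname{res}(X)\le\frac d\ell.\tag{A.2}$$
Fix $\ell\ge12Md/\alpha$ and such a member.

**Folding.** Let $\psi(z)=\operatorname{dist}(z-\omega,2\ell\mathbb Z)$. Let $F$ be the set of edges whose two endpoint values under $f$ are separated by a turning point of $\psi$. For a uniform phase $\omega$, an edge lies in $F$ with probability at most $|h|/\ell$. Choose $\omega$ so that $Q(F)\le3/\ell$ and no value of $f$ is a turning point. Define
$$\phi_{ij}=\psi'(f(i))(X-Q)_{ij},\qquad h'=\nabla(\psi\circ f),\qquad g'=\operatorname{clip}_Mh'.$$
Then $|\phi_e|\le dQ_e$. Outside $F$, the signs $\psi'(f(i))$ and $\psi'(f(j))$ agree, so
$$\sum_v|\phi(v)|\le\operatorname{res}(X)+2d\,Q(F)\le7d/\ell.$$
Outside $F$ we also have $g'\phi=(\operatorname{clip}_Mh)(X-Q)$. Thus (A.1) gives
$$\langle g',\phi\rangle\ge\alpha-2Md\,Q(F)\ge\alpha/2.$$
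Finally, $|h'|\le\min(|h|,\ell)$. By (1) and (A.2), every $P\in\mathcal P$ satisfies
$$\langle g',P-Q\rangle=\langle g'-h',P-Q\rangle\le d\,\mathbb E_Q|g'-h'|\le\theta\alpha/4.$$

Let $Y=Q+\theta\phi$. The last two displays show that $\operatorname{dist}(Y,\mathcal P)\ge\gamma:=\theta\alpha/(4M)$. Moreover, $|Y_e-Q_e|\le(1-e^{-B})Q_e$ and $\operatorname{res}(Y)\le7/\ell$. Lemma 4 gives scores bounded by $B$ with $\operatorname{dist}(P_t,\mathcal P)\ge\gamma/4$ whenever $t+1\le(\gamma^2\ell/280)^2$. Since $\gamma$ does not depend on $\ell$, this proves the assertion with $\epsilon_B=\gamma/4$. □

## B The Tail Bound

We complete the proof of Theorem 3. Write $P=P^\star=Q\odot e^{s+\nabla f}$, with $f$ of $\mu$-median zero. Put $\kappa=5(B+1)/\Phi$ and $\beta=\epsilon^2/8$.

**The potential has exponential tails.** For $z\ge0$, let $U_z=\{f>z\}$ and $y=\nabla(f-z)_+$. Wherever $y\ne0$, it has the sign of $\nabla f$ and $|y|\le|\nabla f|$. Its support has $P$-mass and $Q$-mass at most $\mu(U_z)$.

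By (1), $\langle P-Q,y\rangle=0$. An edge with $|y_e|>B+1$ contributes at least $Q_e|y_e|/2$ to this sum. The remaining edges together contribute at least $-2(B+1)\mu(U_z)$. Therefore
$$\mathbb E_Q|\nabla(f-z)_+|\le5(B+1)\mu(U_z).\tag{B.1}$$
The left side is at least $\Phi I(z)$, where $I(z)=\int_z^\infty\mu(U_w)\,dw$. Hence $I(0)\le\kappa$ and $I\le-\kappa I'$ almost everywhere, so $I(z)\le\kappa e^{-z/\kappa}$. It follows that $\mu(U_{z+\kappa})\le e^{-z/\kappa}$. The same argument applies to $(-f-z)_+$. Thus
$$\mu(|f|>z_0)\le\beta,\qquad z_0=\kappa\log(2e/\beta).$$

**Large sets still expand under $P$.** Pointwise,
$$|\nabla f|\le2z_0+|\nabla(f-z_0)_+|+|\nabla(-f-z_0)_+|.$$
If $\beta\le\mu(U)\le1$, then $Q(\partial U)\ge\beta\Phi$. By (B.1) and its analogue for $-f$, the $Q$-average of $|\nabla f|$ over $\partial U$ is at most $2z_0+\kappa$. Jensen's inequality gives
$$P(\partial U)\ge p:=\beta\Phi\,e^{-B-2z_0-\kappa}.\tag{B.2}$$

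**The tail error is small.** Let $\|g\|_\infty\le1$. Starting from $y_0=\Pi g$, apply $I-E_c$ and $I-E_r$ alternately to obtain $y_1,y_2,\dots$. The squared $L^2(P)$ norms of the increments sum to at most one. From the third increment on, each is minus a conditional expectation of the previous one, so its norm is no larger. Consequently $E_ry_{2k}=0$ and $\|E_cy_{2k}\|_{L^2(P)}\le k^{-1/2}$.

Write $y_{2k}=T^k\Pi g=\nabla x$, with $x$ of median zero. Then $\|\nabla x\|_{L^2(P)}\le1$. Set $R=2/p$. If $\mu(x>R)\ge\beta$, integrating (B.2) over the levels in $(0,R)$ would give $\|\nabla x\|_{L^1(P)}\ge2$. The same holds for $-x$, so $\mu(|x|>R)\le2\beta$. By Cauchy–Schwarz, edges meeting $\{|x|>R\}$ contribute at most $\sqrt{2\beta}=\epsilon/2$ to $\|\nabla x\|_{L^1(P)}$.

Summing over the other edges and using monotonicity of clipping,
$$\sum_eP_e(\nabla x)_e^2\le\mathbb E_P\big[\nabla x\cdot\nabla\operatorname{clip}_Rx\big]\le R\,k^{-1/2}.$$
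Thus (4) is at most $\epsilon$ once $k\ge16R^2/\epsilon^4$. Substituting the value of $p$ and using $\Phi\le1$ gives the stated bound. □

## C Registers

We complete the proof of Theorem 4. Theorem E.1 of Anonymous (2027), for token degree three, states the following. Let $\xi>0$ solve $r\xi^2+(n-r)\xi=3$, and let $A=1/(3+r\xi)$. The entries of $NQ$ on token–token, token–register, and register–register edges are $A$, $\xi A$, and $\xi^2A$, and
$$1-\tau(M_0)\ge\frac{r\xi(3+r\xi^2)}{(3+r\xi)^2}.$$
For $\Gamma\ge4$ we have $3/\Gamma\le r\xi\le3/(\Gamma-1)\le1$. Hence $1/4\le A\le1/3$, $3A=1-O(1/\Gamma)$, and $1-\tau(M_0)\ge1/(2\Gamma)$.

Both lower bounds use a *wave of height $\ell$*. This is a function $\psi$ on tokens made of consecutive periods $0,1,\dots,\ell,\dots,1,0$, and equal to zero on the remaining tokens and on registers. Put $\sigma_i=\psi(i+1)-\psi(i)$. Define $g_{ij}=\psi(j)-\psi(i)$ on token–token edges and $g=0$ elsewhere. Then $\|g\|_\infty\le1$, while $g+\nabla\psi$ is supported on token–register edges and bounded by $\ell$.

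### C.1 Forward Depth

Let $\theta=1-e^{-B}$ and $\ell=\lfloor\theta\Gamma/128\rfloor$. Take a wave with at least $n/2$ nonzero increments. Obtain $X$ from $Q$ by multiplying entry $(i,i+1)$ by $1+\theta\sigma_i$ and entry $(i,i)$ by $1-\theta\sigma_i$.

Rows remain exact, and column errors occur only where $\sigma$ changes. This gives $\operatorname{res}(X)\le1/\ell$. Also,
$$\langle g,X-Q\rangle=\frac{\theta A}{N}\sum_i\sigma_i^2\ge\frac\theta{16}.$$
Every feasible plan puts mass at most $2/\Gamma$ on token–register edges. Thus, for $P\in\mathcal P$,
$$|\langle g,P-Q\rangle|=|\langle g+\nabla\psi,P-Q\rangle|\le4\ell/\Gamma\le\theta/32.$$
Hence $\operatorname{dist}(X,\mathcal P)\ge\theta/32$. For large $\Gamma$ and $\epsilon<\theta/128$, Lemma 4 gives $K(B,\epsilon)\ge c_B\Gamma^2$.

### C.2 Tail Depth

**A plan that captures the registers.** Put
$$\beta=\min(B,1)/20,\qquad J=\lceil r/\beta\rceil,\qquad w=\lfloor n/(8J)\rfloor,\qquad H=\beta w.$$
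For large $\Gamma$, $H$ is bounded above and below by positive multiples of $\Gamma$ that depend only on $B$.

On the first $4wJ\le n/2$ tokens, let $\eta_i$ run through $J$ periods $0\to H\to-H\to0$ with slopes $\pm\beta$. Set $\eta_i=0$ on the remaining tokens, which we call flat. By symmetry,
$$\Sigma:=\sum_ie^{\eta_i}=\sum_ie^{-\eta_i}\ge Je^H.$$
Let $z>0$ solve $z\Sigma+z^2/A=r$, and put
$$p_i=ze^{\eta_i},\qquad q_i=ze^{-\eta_i},\qquad F_i=\sum_{j\le i}(q_j-p_j).$$
Then $z\le\beta e^{-H}$. Over each period, $p$ and $q$ have equal sums, which are at most $r/J\le\beta$. Hence $p_i\le\beta$ and $|F_i|\le\beta$, and $F_i=0$ on flat tokens.

Define $NP$ on token–token edges by
$$NP_{i,i-1}=\tfrac13,\qquad NP_{i,i+1}=\tfrac13+F_i,\qquad NP_{ii}=\tfrac13-F_i-p_i.$$
Let $NP$ equal $p_i/r$ from token row $i$ to each register column, $q_j/r$ from each register row to token column $j$, and $z^2/(Ar^2)$ between registers. Token rows sum to one directly. Token columns do so because $F_j-F_{j-1}=q_j-p_j$, and registers do so by the choice of $z$. Thus $P\in\mathcal P$.

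Set $f=\eta$ on token rows and columns, $f=\log(z/(r\xi A))$ on register rows, and $f=-\log(z/(r\xi A))$ on register columns. The score $s=\log(P/Q)-\nabla f$ vanishes on every edge meeting a register. On token–token edges,
$$|s|\le|\log(1-6\beta)|+|\log3A|+\beta\le B$$
for large $\Gamma$. So $P$ is the balanced plan of a score bounded by $B$.

**A slow cotangent.** Let $\ell=\lfloor e^{H/4}\rfloor$. For $n$ sufficiently large, choose a wave of height $\ell$ that lies strictly inside the flat region and has at least $n/4$ nonzero increments. Its cotangent satisfies $\|g\|_{L^1(P)}\ge1/12$.

Register edges at flat tokens have total $P$-mass at most $2z$, so the exact gradient is small:
$$\|g-\Pi g\|_{L^2(P)}\le\|g+\nabla\psi\|_{L^2(P)}\le\ell\sqrt{2z}\le e^{-H/4}.$$
The conditional means $E_rg$ and $E_cg$ equal $\pm(\sigma_i-\sigma_{i-1})/3$ at token $i$ and vanish at registers. Each has $L^2(P)$ norm at most $\ell^{-1/2}$. Since $T$ is a contraction, $\|T^kg-g\|_{L^2(P)}\le2k\ell^{-1/2}$. The error (4) is therefore at least
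$$\frac1{12}-\frac{2k}{\sqrt\ell}-e^{-H/4}.$$
For large $\Gamma$ and $k\le\sqrt\ell/100$, this exceeds $1/20$. Hence $K^{\rm tail}(B,\epsilon)\ge e^{c_B\Gamma}$ for $\epsilon\le1/20$. □
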